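\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\L}{\mathcal{L}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\nb}{\nabla}
\newcommand{\hnb}{\hat{\nabla}}
\newcommand{\hf}{\hat{f}}
\newcommand{\lip}{L_{\mathrm{Lip}}}
\newcommand{\lmax}{\ell_{\mathrm{max}}}

\title{Why Performative Gradient Descent Converges: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a deployed model changes the distribution of its own data, the gradient of its loss depends on how the data responds. Performative gradient descent (PerfGD), due to Izzo, Ying, and Zou, estimates this response from past deployments. Their main theorem states that it reaches an approximate critical point when the data is Gaussian. We give a one-page proof of this theorem from the mean value theorem and the variance of a Gaussian. As long as the true gradient is large, its estimate is correct to within a factor of two, so each step lowers the loss by a fixed amount. A bounded loss permits only so many such steps. The proof gives explicit constants and a sharper bound, and it does not use convexity.
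\end{abstract}

\section{Introduction}
Predictions often influence the population they describe. Borrowers adapt to a credit score, and spammers adapt to a filter. In this \emph{performative} setting \cite{PZMH20}, a model should be judged by its \emph{performative loss}, its expected loss on the data which arises once it is deployed.

Izzo, Ying, and Zou \cite{IYZ21} proposed PerfGD to minimize this loss. The method fits a parametric distribution after every deployment, differentiates the fitted parameter by finite differences along its own trajectory, and inserts the results into the formula for the gradient. Their main theorem \cite[Theorem 2]{IYZ21} bounds the smallest gradient seen in $T$ deployments when the mean of a Gaussian is estimated to accuracy $\delta$. Its proof occupies three appendices, most of which go to estimating truncated Gaussian integrals.

\subsection{Our contributions}
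We prove this theorem for the same algorithm and step size, under a subset of the original assumptions. The whole proof is in Appendices \ref{app: lemma} and \ref{app: theorem}, and it relies on no outside result beyond calculus. It also lowers the error floor for the squared gradient from $\delta^{2/5}$ to $\delta^{2/3}$. As a supplement, we show that a few more lines give the rate $\O(1/T+\delta)$ for a constant step size.

\subsection{Related work}
Performative prediction was formalized in \cite{PZMH20}, and \cite{KSLQ26} is a recent survey. PerfGD has been extended to populations which react gradually \cite{IZY22} and to federated learning \cite{ZXT24}. These papers analyze more elaborate algorithms and obtain different guarantees.

Apart from \cite{IYZ21}, the closest work we know of is by Hamaguchi, Hikima, Sawada, and Takeda \cite{HHST26}. They control the components of the estimated gradient through the score function and Lipschitz dependence on the distribution parameter, and then sum the squared errors in a descent inequality. Our Lemma \ref{lem: error} rests on the same Lipschitz principle. Their results cover far more distributions than ours. However, their algorithm deploys extra models at a prescribed distance from each iterate, so their theorem does not apply to PerfGD, where that distance is set by the previous gradient estimate.

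Our tools are classical. Putting derivatives on the Gaussian density is standard in Gaussian smoothing \cite{NS17}. The bound on a noisy difference quotient is also standard, and appears as \cite[Lemma 4]{IYZ21}. Measuring the error of a gradient relative to the gradient itself is known as the \emph{norm condition} \cite{Pol87, Car91}; it is applied to noisy finite differences in \cite{BCCS22}. That the error floor of gradient descent is quadratic in the bias is shown, for instance, in \cite{AS20}. What we add is an arrangement of these ideas which makes the analysis of PerfGD short.

Section \ref{sec: setup} fixes notation and compares the two proofs. Section \ref{sec: formulation} describes the algorithm, Section \ref{sec: theory} states the results, and Section \ref{sec: applying} checks that they are insensitive to the conventions used for the algorithm. Section \ref{sec: conclusion} closes with open questions.

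\section{Setup and notation} \label{sec: setup}
We work in the setting of \cite[Section 4]{IYZ21}.
\begin{itemize}
    \item The model parameter $\theta$ and the data point $z$ are real numbers.
    \item Deploying $\theta$ produces data from $\D(\theta)=\N(f(\theta),\sigma^2)$, where $\sigma>0$ is fixed and $f$ is unknown. We write $p(z;w)$ for the density of $\N(w,\sigma^2)$.
    \item $\ell(z;\theta)$ is the loss on one point, and $\nb$ is the derivative in $\theta$.
    \item $\L(\theta)=\int \ell(z;\theta)\,p(z;f(\theta))\,dz$ is the performative loss.
    \item A subscript $t$ means evaluation at the iterate $\theta_t$, as in $f_t$, $f'_t$, $\L_t$, and $\nb\L_t$. The algorithm sees only an estimate $\hf_t$ of $f_t$.
\end{itemize}

\subsection{Previous analysis}
The proof in \cite{IYZ21} estimates the two components of the gradient separately. For each one, it cuts an integral at a radius $R$, maximizes a derivative of the density to handle the inner part, applies a Gaussian tail bound to the outer part, and tunes $R$. It then sums a smoothness inequality with error terms of first and second order, and discards the lower-order contributions. Early termination is treated by a further estimate.

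\subsection{Why is a shorter proof possible?}
First, the true gradient and its estimate are values of a single function of two real variables, and the partial derivatives of this function can be bounded at sight. No truncation, pointwise maximization, or tail bound is needed.

Second, the errors never have to be summed. If the true gradient is ever comparable to the error or to the stopping threshold, the theorem already holds. Otherwise the algorithm cannot stop, and every step goes downhill.

\section{Formulation of PerfGD} \label{sec: formulation}
For a candidate mean $w$ and a candidate slope $s$, define
\begin{equation} \label{eq: V}
    V_t(w,s)=\int \big[\nb\ell(z;\theta_t)\,p(z;w)+s\,\ell(z;\theta_t)\,\partial_w p(z;w)\big]\,dz.
\end{equation}
The chain rule gives $\nb\L_t=V_t(f_t,f'_t)$. PerfGD with estimation horizon $H=1$ and exact integrals replaces both arguments by estimates. After an initial step from $\theta_0$ to $\theta_1$, it computes
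\begin{equation} \label{eq: perfgd}
    s_t=\frac{\hf_t-\hf_{t-1}}{\theta_t-\theta_{t-1}},\qquad
    \hnb\L_t=V_t(\hf_t,s_t),\qquad
    \theta_{t+1}=\theta_t-\eta\,\hnb\L_t
\end{equation}
for $t=1,\ldots,T$. If $|\hnb\L_t|$ is below a threshold $g>0$, it stops at $\theta_t$ without taking the step. In that case, minima over $1\le t\le T$ refer to the iterates which were reached.

\section{Theoretical results} \label{sec: theory}
We use the following conditions.
\begin{enumerate}
    \item $|f'|\le F$ and $|f''|\le M$. \label{c: f}
    \item $|\hf_t-f_t|\le\delta$ for every $t$. \label{c: err}
    \item $|\ell|\le\lmax$ and $|\nb\ell|\le\lmax$. \label{c: loss}
    \item Each step taken uses a gradient estimate of magnitude between $g$ and $G$, i.e.\ $\eta g\le|\theta_t-\theta_{t-1}|\le\eta G$. \label{c: step}
    \item $\nb\L$ is $\lip$-Lipschitz. \label{c: lip}
\end{enumerate}
All five come from \cite{IYZ21}, where the bound on $\nb\ell$ is stated in Appendix B. By dominated convergence, condition \ref{c: loss} justifies every differentiation under an integral sign in this paper. We omit two further assumptions of \cite{IYZ21}, that $|\nb\L|\le G$ and that $\L$ is convex. Omitting convexity matters, since a bounded convex function on all of $\R$ is constant.

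Put $\kappa=1+2F/\sigma$. The first result controls the gradient error by the length of the previous step.

\begin{lemma} \label{lem: error}
Assume conditions \ref{c: f}--\ref{c: loss}, and let $h_t=|\theta_t-\theta_{t-1}|>0$. Then
$$|\hnb\L_t-\nb\L_t|\le\frac{\lmax}{\sigma}\left(Mh_t+\frac{2\delta}{h_t}+\kappa\delta\right).$$
\end{lemma}

The second is the convergence theorem, with explicit constants.

\begin{theorem} \label{thm: main}
Assume conditions \ref{c: f}--\ref{c: lip}, and take
$$\eta=\sqrt{\frac{1}{MG^2T}+\frac{\delta}{MGg}}.$$
Once $T$ is large enough and $\delta$ small enough that $\eta\le\min\{1/(3\lip),\,1/(\kappa G)\}$, we have
$$\min_{1\le t\le T}|\nb\L_t|^2\le\max\left\{8\lmax\sqrt{\frac{MG^2}{T}},\ 4g^2,\ \varepsilon_*\right\},
\qquad
\varepsilon_*=\frac{64\,\lmax^2}{\sigma^2}\left(\frac MT+\frac{MG\delta}{g}\right).$$
\end{theorem}

For comparison, the bound in \cite[Theorem 2]{IYZ21} is
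$$\max\left\{\O\left(\lmax\sqrt{\frac{MG^2}{T}+\frac{MG^3\delta}{g}}\right),\ \O(g^2+\varepsilon_*)\right\},
\qquad \varepsilon_*=(T^{-1}+\delta)\cdot\O(\mathrm{poly}(\lmax,M,G,g^{-1})).$$
There $\sigma$ is a constant and $\O(\cdot)$ refers to the limit $T\to\infty$, $\delta\to0$. In this limit $\eta\to0$, a fact which the original proof also uses. Theorem \ref{thm: main} therefore implies the original statement in full, and shows that the term $MG^3\delta/g$ can be deleted. Substituting for $g$ recovers the rate in \cite[Corollary 3]{IYZ21} and improves on it.

\begin{corollary}
In Theorem \ref{thm: main}, the threshold $g\propto\delta^{1/5}$ gives $\min_t|\nb\L_t|^2=\O(T^{-1/2}+\delta^{2/5})$, and the threshold $g\propto\delta^{1/3}$ gives $\min_t|\nb\L_t|^2=\O(T^{-1/2}+\delta^{2/3})$.
\end{corollary}

A different step size does better still; see Appendix \ref{app: constant}.

\section{Applying the proof to variants of PerfGD} \label{sec: applying}
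The pseudocode, proofs, and experiments of \cite{IYZ21} follow slightly different conventions. Each is covered by the same argument. Nothing in this section is needed for Theorem \ref{thm: main}.

\paragraph{The initial step}
The pseudocode obtains $\theta_1$ from a step of repeated gradient descent. Suppose that $g\le|\hnb\L_t|\le G$ is assumed for $t\ge1$, but nothing is assumed about this initial step. We can then regard $\theta_1,\theta_2$ as the initial pair. This replaces $T$ by $T-1$ in \eqref{eq: count} below, which at most doubles the bound for $T\ge2$.

\paragraph{Forward differences}
We follow the pseudocode in using $\theta_{t-1}$ to form $s_t$, while \cite[Appendix A]{IYZ21} writes the quotient with $\theta_{t+1}$. Lemma \ref{lem: error} depends only on the distance between the two points, so under condition \ref{c: step} the error bound is the same.

\paragraph{Averaging over the observed data}
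In \eqref{eq: perfgd} the integrals use the fitted density, as in the proofs of \cite{IYZ21}. Their experiments average over data from $\D(\theta_t)$. With exact expectations, that estimator is
$$\E_{\D(\theta_t)}\left[\nb\ell(z;\theta_t)+s_t\,\ell(z;\theta_t)\frac{z-\hf_t}{\sigma^2}\right]
=V_t(f_t,s_t)+\frac{s_t(f_t-\hf_t)}{\sigma^2}\,\L_t.$$
Let $d=|s_t-f'_t|$. By \eqref{eq: partials} below, the error of this estimator is at most $(\lmax/\sigma)\big(d+(F+d)\delta/\sigma\big)$. For $\delta\le\sigma$, inequality \eqref{eq: slope} shows that this is at most twice the bound of Lemma \ref{lem: error}. Hence Theorem \ref{thm: main} holds with $4\varepsilon_*$ in place of $\varepsilon_*$.

\section{Conclusion} \label{sec: conclusion}
The convergence of PerfGD follows from one Lipschitz estimate and a count of downhill steps. Like the theorem it reproves, our result concerns one parameter and horizon $H=1$. We have not treated the extension to longer horizons with random errors in \cite[Appendix D]{IYZ21}. It would be interesting to find an equally short analysis for that case, or for several parameters, where past steps may fail to explore every direction.

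\newpage
\appendix

\section{Proof of Lemma \ref{lem: error}} \label{app: lemma}
\begin{proof}
With $x=(z-w)/\sigma$, we have $\partial_wp=xp/\sigma$ and $\partial_w^2p=(x^2-1)p/\sigma^2$. Under the density $p$ we have $\E x^2=1$, so $\E|x|\le1$ and $\E|x^2-1|\le2$. Differentiating \eqref{eq: V} therefore gives
\begin{equation} \label{eq: partials}
    |\partial_wV_t|\le\frac{\lmax}{\sigma}\left(1+\frac{2|s|}{\sigma}\right),
    \qquad
    |\partial_sV_t|\le\frac{\lmax}{\sigma}.
\end{equation}
By the mean value theorem, $s_t$ is within $2\delta/h_t$ of $f'(\xi)$ for some $\xi$ between $\theta_{t-1}$ and $\theta_t$. Thus
\begin{equation} \label{eq: slope}
    |s_t-f'_t|\le Mh_t+2\delta/h_t.
\end{equation}
Moving from $(f_t,f'_t)$ to $(\hf_t,f'_t)$ changes $V_t$ by at most $(\lmax/\sigma)\kappa\delta$. Moving on to $(\hf_t,s_t)$ changes it by at most $(\lmax/\sigma)(Mh_t+2\delta/h_t)$.
\end{proof}

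\section{Proof of Theorem \ref{thm: main}} \label{app: theorem}
\begin{proof}
We have $\eta g\le h_t\le\eta G$, and the step size satisfies $\delta\le MGg\eta^2$ and $\kappa g\eta\le1$. So each of $Mh_t$, $\delta/h_t$, and $\kappa\delta$ is at most $MG\eta$, and Lemma \ref{lem: error} gives
$$|\hnb\L_t-\nb\L_t|\le4\lmax MG\eta/\sigma=\tfrac12\sqrt{\varepsilon_*}.$$
Let $m=\min_{1\le t\le T}|\nb\L_t|$. We may assume that $m>2g$ and $m>\sqrt{\varepsilon_*}$, as otherwise we are done. Then at every iterate reached with $1\le t\le T$,
\begin{equation} \label{eq: relative}
    |\hnb\L_t-\nb\L_t|\le\tfrac12|\nb\L_t|.
\end{equation}
In particular $|\hnb\L_t|\ge m/2>g$, so all $T$ steps are taken. For $\xi$ between $\theta_t$ and $\theta_{t+1}$, the bound $\eta\lip\le1/3$ gives
\begin{equation} \label{eq: along}
    |\nb\L(\xi)-\nb\L_t|\le\lip\,\eta\,|\hnb\L_t|\le\tfrac12|\nb\L_t|.
\end{equation}
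Hence $\hnb\L_t$ and $\nb\L(\xi)$ both have the sign of $\nb\L_t$, and both have magnitude at least $m/2$. By the mean value theorem, for some such $\xi$,
$$\L_t-\L_{t+1}=\eta\,\hnb\L_t\,\nb\L(\xi)\ge\eta m^2/4.$$
Since $|\L|\le\lmax$, the total decrease over $T$ steps is at most $2\lmax$. Therefore
\begin{equation} \label{eq: count}
    m^2\le\frac{8\lmax}{\eta T},
\end{equation}
and $\eta\ge(MG^2T)^{-1/2}$ completes the proof.
\end{proof}

\section{Convergence of PerfGD with a constant step size} \label{app: constant}
The steps of PerfGD shrink together with the gradient, and so does the bias $Mh_t$ in Lemma \ref{lem: error}. This keeps \eqref{eq: relative} true even if $\eta$ does not tend to zero, and it makes condition \ref{c: step} unnecessary. Write $A=\lmax/\sigma$.

\begin{theorem}
Assume conditions \ref{c: f}--\ref{c: loss} and \ref{c: lip}, with $\delta>0$. Start from $|\theta_1-\theta_0|=\sqrt{\delta/M}$, and take $0<\eta\le\min\{1/(3\lip),\,1/(18AM)\}$. Then
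$$\min_{1\le t\le T}|\nb\L_t|^2\le\max\left\{\frac{8\lmax}{\eta T},\ 4g^2,\ \frac{24A\delta}{\eta},\ (6A\kappa\delta)^2\right\}.$$
For fixed $\eta$ and $g\propto\sqrt\delta$, the right-hand side is $\O(1/T+\delta)$ as $T\to\infty$ and $\delta\to0$.
\end{theorem}

\begin{proof}
Define $m$ as before, and suppose that $m^2$ exceeds the last three entries of the maximum. It suffices to prove \eqref{eq: relative} for all $t\le T$, since \eqref{eq: count} then follows exactly as in Appendix \ref{app: theorem}. We use induction on $t$.

For $t=1$, note that $m^2>24A\delta/\eta\ge432A^2M\delta$. Lemma \ref{lem: error} thus bounds the error by $3A\sqrt{M\delta}+A\kappa\delta\le m/6+m/6$, which gives \eqref{eq: relative}.

If \eqref{eq: relative} holds at some $t<T$, then the next step is taken, and \eqref{eq: along} gives $|\nb\L_t|\le2|\nb\L_{t+1}|$. Hence $h_{t+1}=\eta|\hnb\L_t|$ lies between $\eta m/2$ and $3\eta|\nb\L_{t+1}|$. By Lemma \ref{lem: error},
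\[
|\hnb\L_{t+1}-\nb\L_{t+1}|
\le3AM\eta\,|\nb\L_{t+1}|+\frac{4A\delta}{\eta m}+A\kappa\delta
\le\frac{|\nb\L_{t+1}|}{6}+\frac m6+\frac m6
\le\frac{|\nb\L_{t+1}|}{2}. \qedhere
\]
\end{proof}

\end{document}
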